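# The Minimax Regret of Fusion Control for Jointly Trained Multimodal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal model can respond to concept drift by adjusting its learning rate and its fusion weights. Under joint training, however, the weight of a branch also multiplies its gradient, so trust in a modality is tied to the speed at which that modality learns. This paper determines the cost of that coupling. We consider $M$ bounded linear branches, $T$ rounds of arbitrary drift, and all deterministic controllers that observe labels and branch outputs. The minimax regret against the best single-modality model is $\Theta(M^{1/3}T^{2/3})$ for the hinge loss and $\Theta(M^{2/5}T^{3/5})$ for cross-entropy and squared loss. Separately trained branches achieve $O(\sqrt{T\log M})$. The upper bound comes from an explicit Lyapunov function. The lower bound uses drift that leaves every monitored error unchanged. We also determine, up to a logarithm, the cost of recovery when the reliable modality changes.

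## 1 Introduction

Late-fusion models predict with a weighted average of branches, one per modality. When the data drift, a natural response is to move weight toward the branches that still perform well. The LS-OGD framework of Pan et al. [1] does this with a controller that watches the errors and sets the fusion weight and one shared learning rate. Its aim is fault tolerance: when a modality fails, the system should approach the best model built on the reliable one.

The analysis in [1] takes the modality errors as given. In the closed loop they depend on the controller, because backpropagation scales each branch's update by its fusion weight. This raises a question: *how close to the best single modality can any such controller come?*

There are three difficulties. (1) **Starvation:** A branch with little weight learns slowly, so its error can stay high even when its modality is the best. (2) **Cost of moving the weights:** Gradients that arrive at low weight count for less than gradients that arrive at high weight. A branch can therefore end where it began although the data favored a different model. (3) **Limited observation:** Neither effect needs to appear in the monitored errors.

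The contributions are as follows.

**An Optimal Controller:** We give a controller with one state variable per modality and a Lyapunov function for the actual gradient dynamics. Its guarantee holds under arbitrary drift.

**A Matching Lower Bound:** No deterministic controller improves on it by more than a constant factor. The bounds agree in the horizon, the number of modalities, and the curvature of the loss.

**Recovery after a Change:** Holding the long-run excess error at $\epsilon$ forces a transient of order $M/\epsilon^2$. A second controller attains this up to a logarithm.

## 2 Related Work

**Multimodal Fusion and Joint Training:** Training experts through a gate goes back to Jacobs et al. [2]. Joint training can underperform unimodal training [3], and modality competition [4] and learner collusion [5] explain such failures on a fixed distribution. These works study particular training procedures. Our lower bound covers every deterministic rule that sets the weights and learning rate from labels and branch outputs.

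**Combining Learners That Can Starve:** If every branch trains on its own loss, online gradient descent [6] combined with Hedge [7] has regret $O(\sqrt{T\log M})$. When only a sampled learner receives feedback, Maillard and Munos [8] and Singla et al. [9] obtain rates of order $T^{2/3}$. Agarwal et al. [10] recover $\widetilde O(\sqrt T)$ with importance weighting. These methods select one learner at random and do not address deterministic averaging. Our controllers borrow inverse-square weights from [11], optimistic bonuses from [12], and the Prod and fixed-share updates from [13, 14].

**Cycles and Switching Costs:** Ghai et al. [15] bound the regret of reparameterized gradient descent under a compatibility condition. Barakat et al. [16] and Soleymani et al. [17] use closed cycles to force linear regret on gradient descent in related settings. Our cycles are in that spirit, but they must defeat every controller. Random signs held over blocks are a standard device for switching-cost lower bounds [18], and $M^{1/3}T^{2/3}$ also appears for bandits with switching costs [19]. Here all branch losses are observed and no switching cost is imposed. We know of no earlier minimax rate for this problem.

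## 3 Preliminary and Problem Formulation

**Concept Drift Definition:** A stream is an arbitrary sequence of features $x_{t,1},\dots,x_{t,M}$ and labels $y_t$. We assume $2\le M\le T$.

**Multimodal Learning Model:** Branch $m$ has a parameter $\theta_{t,m}\in K_m$ and outputs $z_{t,m}=\langle\theta_{t,m},x_{t,m}\rangle$. The fused output is $z_t=\sum_m\alpha_{t,m}z_{t,m}$, where $\alpha_t$ is a probability vector. Write $\ell_t(z)=\ell(z,y_t)$ and $g_t=\ell_t'(z_t)$. Projected gradient descent on the fused loss, with learning rate $\eta_t$, gives
$$\theta_{t+1,m}=\Pi_{K_m}\big(\theta_{t,m}-\lambda_{t,m}\,g_t\,x_{t,m}\big),\qquad \lambda_{t,m}=\eta_t\alpha_{t,m}.\tag{1}$$
We call $\lambda_{t,m}$ the *rate* of branch $m$.

**Loss and Error Measures:** The excess error over a single-modality model $u\in K_m$, and the regret, are
$$e_t(m,u)=\ell_t(z_t)-\ell_t(\langle u,x_{t,m}\rangle),\qquad R_T=\max_m\max_{u\in K_m}\sum_{t=1}^Te_t(m,u).$$
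Small regret expresses fault tolerance. If some modality remains reliable, the system matches its best model whatever happens to the others.

**Adaptation Controller:** The controller chooses $\alpha_t$ and $\eta_t\ge0$. Our two controllers use the feedback
$$r_{t,m}=g_t(z_{t,m}-z_t),\qquad\text{which satisfies}\quad \sum_m\alpha_{t,m}r_{t,m}=0.$$

**Proposed Algorithm:** For a curvature parameter $\mu\in[0,1]$, define
$$\varepsilon_\mu=\min\big\{(M/T)^{1/3},\ \mu^{-1/5}(M/T)^{2/5}\big\}.$$
Put $\varepsilon=\varepsilon_\mu$ and $\gamma=M/(256\,\varepsilon^3T^2)$. With $s_+=\max(s,0)$, let
$$q(s)=\frac1\varepsilon+\frac\gamma2s_+^2,\qquad \beta(s)=q'(s),\qquad b(s)=56\min\Big\{\beta(s),\frac{\beta(s)^2}{\mu}\Big\}.$$
When $\mu=0$, both minima equal their first entry.

> **Algorithm 1.** Start from $s_{1,m}=\varepsilon T$. In round $t$, set
> $$\lambda_{t,m}=\frac1{q(s_{t,m})},\qquad \eta_t=\sum_m\lambda_{t,m},\qquad \alpha_{t,m}=\frac{\lambda_{t,m}}{\eta_t}.$$
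> Then update $s_{t+1,m}=s_{t,m}+r_{t,m}-b(s_{t,m})$.

The state $s_{t,m}$ measures how far branch $m$ trails the fused model. The leak $b$ credits the branch for learning it may have lost while its weight moved.

## 4 Main Results

All proofs are in Appendix A.

### 4.1 Axioms on the Model and the Controller

**Axiom 1 (Bounded Branches)** Each $K_m$ is closed and convex with diameter at most $\sqrt8$. Also, $\|x_{t,m}\|_2\le1$ and $|\langle u,x_{t,m}\rangle|\le1$ for all $u\in K_m$.

A bounded branch cannot rescale itself to make up for a small weight, so the fusion weights must adapt.

**Axiom 2 (Convex Loss)** On $[-1,1]$, each $\ell_t$ is twice continuously differentiable, with $|\ell_t'|\le1$ and $\ell_t''\ge\mu$.

For labels $\pm1$, this covers the hinge loss ($\mu=0$), the cross-entropy $\ln(1+e^{-yz})$ ($\mu=1/6$), and the squared loss $(z-y)^2/4$ ($\mu=1/2$).

**Axiom 3 (Deterministic Output Feedback)** The weights $\alpha_t$ are a function of the labels and branch outputs before round $t$. The learning rate $\eta_t$ is a function of those up to and including round $t$.

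Such a controller knows every modality's error and may use unlimited memory and computation. The error-feedback rules in [1, Section 3] have this form.

### 4.2 A Lyapunov Function for the Coupled Dynamics

Fix $m$ and $u\in K_m$. Let $D_t=\frac12\|\theta_{t,m}-u\|^2$ and, with $s=s_{t,m}$,
$$V(t)=s+q(s)D_t+\tfrac12\,q(s)\beta(s)D_t^2.$$

**Lemma 1 (Increment of the Lyapunov Function)** Under Axioms 1–2, Algorithm 1 satisfies
$$V(t+1)-V(t)\le-e_t(m,u)+2\varepsilon$$
in every round of every stream.

**Remark 1 (On the Three Terms)** The first term accounts for the branch's standing against the fused model. The second is the usual gradient descent potential $D_t/\lambda_{t,m}$. The third offsets the first-order effect of a changing rate, leaving a remainder that the curvature of the loss can absorb. It is responsible for the exponent $3/5$.

### 4.3 Fault Tolerance under Arbitrary Concept Drift

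**Theorem 1 (Upper Bound)** Under Axioms 1–2, from any initial parameters and on every stream, Algorithm 1 has
$$R_T\le800\,\varepsilon_\mu T.$$

The bound is independent of the feature dimensions. It needs no gap between the modality errors and no limit on the drift.

### 4.4 Limits of Error-Driven Adaptation

The lower bounds use the following *test problem*. Each branch has $K_m=[-1,1]^2$, starts at $(1,0)$, and receives features with $\|x_{t,m}\|_1\le1$. Every round uses one loss $\ell$ that satisfies Axiom 2, with
$$\ell'(1/2)\le-1/4,\qquad \ell''\le L\le1.$$
All three losses above qualify with label $1$. Since they depend only on $yz$, multiplying the features by the labels embeds this problem in any label sequence.

Fix an array of outputs $v_{t,m}\in[1/4,1/2]$. By Axiom 3, it determines $\alpha_t$, $\eta_t$, $\lambda_{t,m}$ and $z_t$. Put
$$G_t=-\ell'(z_t)\in[1/4,1],\qquad Y_{t,m}=G_t(v_{t,m}-z_t)-L(v_{t,m}-z_t)^2.$$

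**Lemma 2 (Drift Invisible to the Controller)** For each $m$, the following hold.

(i) Some stream produces exactly the outputs $v$ and has, for $u=(1,0)$,
$$\sum_{t\le T}e_t(m,u)\ge\sum_{t\le T}Y_{t,m}+2^{-12}\sum_{t<T}\min(\lambda_{t,m},1).$$

(ii) Suppose that $|w_t|\le1/32$ and $\big|\sum_{i\le t}\lambda_{i,m}w_i\big|\le3/8$ for all $t$. Then some stream produces exactly the outputs $v$ and has, for $u=(1,1)$ and every $t$,
$$e_t(m,u)\ge Y_{t,m}+w_t-64Lw_t^2.$$

Part (i) penalizes large rates. Part (ii) penalizes rates that vary, since then $\sum w_t$ can be large while $\sum\lambda_{t,m}w_t=0$. A controller must vary some rates to follow the leading modality, so it cannot avoid both penalties.

**Theorem 2 (Lower Bound)** There is an absolute constant $c>0$ such that every controller satisfying Axiom 3 has
$$R_T\ge c\,\varepsilon_L T$$
on some stream of the test problem.

**Corollary 1 (Minimax Rates)** For $2\le M\le T$, the minimax regret under Axioms 1–3 is
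$$\Theta(M^{1/3}T^{2/3})\ \text{ for the hinge loss},\qquad \Theta(M^{2/5}T^{3/5})\ \text{ for cross-entropy and squared loss}.$$

This follows from Theorems 1 and 2, because $\mu=L=0$ in the first case and both are positive constants in the others. The restriction to deterministic controllers is essential. The next statement adapts importance weighting [10, 12] to update (1).

**Proposition 1 (Random Selection of a Modality)** Under Axioms 1–2, a randomized controller that puts all weight on one modality per round has $\mathbb ER_T\le11\sqrt{MT}$ on every fixed stream.

### 4.5 Ultimate Bounds and Recovery after a Change

The reliable modality may change during deployment. We therefore also seek a guarantee on every time interval.

> **Algorithm 2.** Fix $\eta_t=\eta\in(0,1/27]$ and $k=\eta^2/M$. Start from uniform weights and update
> $$\alpha_{t+1,m}=(1-27k\eta)(1-kr_{t,m})\,\alpha_{t,m}+27k\eta/M.$$

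**Theorem 3 (Accuracy versus Recovery)**

(i) Under Axioms 1–2, let $I$ be any interval and $m$ any modality. Let $u_t\in K_m$ satisfy $\|u_{t+1}-u_t\|\le\eta^2/M$. Then Algorithm 2 has
$$\sum_{t\in I}e_t(m,u_t)\le55\eta|I|+\frac M{\eta^2}\ln\frac M\eta.$$

(ii) Let $0<\epsilon\le2^{-17}$. Suppose that a controller satisfying Axiom 3 guarantees $\sum_{t\in I}e_t(m,u)\le\epsilon|I|+\Gamma$ on the test problem, for streams of every length and all $I,m,u$. Then $\Gamma\ge cM/\epsilon^2$ for an absolute constant $c>0$.

The optimal transient is thus $M/\epsilon^2$ up to a logarithm, for all three losses. With separate training, gradient descent and fixed share give $O(\epsilon^{-1}\log(M/\epsilon))$.

## 5 Worked Example

We report no numerical experiments. The following exact calculation shows that no tuning makes the error-gap rule of [1, Lemma 2] achieve sublinear regret.

Take the test problem with $M=2$, the hinge loss, equal initial weights, and $T$ divisible by four. Allow any gain $k_\alpha$ and any learning rates. Supply the features $(1/2,0)$ and $(7/16,0)$. The rule lowers the second weight by $k_\alpha/16$ per round until it reaches zero.

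If that weight is still positive in round $T/2$, it was at least $1/4$ in the first $T/4$ rounds. The regret against modality 1 is then at least $T/256$.

Otherwise, change the second feature vector to $(7/16,1/2)$ for the last $T/2$ rounds. Branch 2 receives no gradient, so its output stays at $7/16$ and its weight stays at zero. The model $u=(1,1)$ now outputs $15/16$, and the regret is at least $(7/16-1/16)T/2=3T/16$.

## 6 Conclusion

Under joint training, a fusion weight also acts as a learning rate. For deterministic controllers that observe labels and branch outputs, this raises the cost of fault tolerance from $\sqrt{T\log M}$ to $M^{2/5}T^{3/5}$ for cross-entropy and to $M^{1/3}T^{2/3}$ for the hinge loss. Algorithm 1 attains these rates. Separate training and random selection of modalities both restore a $\sqrt T$ dependence. Appendix B states the limits of these results.

## References

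[1] T. B. Pan, M. Zhu, A. Cole, R. Wilson, D. Woodard. Lyapunov-stable adaptive control for multimodal concept drift. arXiv:2510.15944, 2025.

[2] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[3] W. Wang, D. Tran, M. Feiszli. What makes training multi-modal classification networks hard? *CVPR*, 2020.

[4] Y. Huang, J. Lin, C. Zhou, H. Yang, L. Huang. Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably). *ICML*, 2022.

[5] A. Jeffares, T. Liu, J. Crabbé, M. van der Schaar. Joint training of deep ensembles fails due to learner collusion. *NeurIPS*, 2023.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[7] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] O.-A. Maillard, R. Munos. Adaptive bandits: Towards the best history-dependent strategy. *AISTATS*, 2011.

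[9] A. Singla, H. Hassani, A. Krause. Learning to use learners' advice. arXiv:1702.04825, 2017.

[10] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

[11] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[13] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[14] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[15] U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.

[16] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

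[17] A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

[18] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[19] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

## Appendix A. Proofs

For fixed $m$ and $u$, write
$$a_t=g_t(z_{t,m}-\langle u,x_{t,m}\rangle),\qquad \rho_t=a_t-r_{t,m}=g_t(z_t-\langle u,x_{t,m}\rangle).$$
Then $|a_t|,|r_{t,m}|,|\rho_t|\le2$ and $0\le D_t\le4$. Nonexpansiveness of the projection, the diameter bound, and Axiom 2 give
$$D_{t+1}\le D_t-\lambda_{t,m}a_t+\tfrac12\lambda_{t,m}^2,\qquad |D_{t+1}-D_t|\le3\lambda_{t,m},\qquad e_t\le\rho_t-\tfrac\mu2\rho_t^2.\tag{2}$$

### A.1 Proof for Lemma 1

Since $(M/T)^{2/5}\le\varepsilon\le1$,
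$$\varepsilon^2T\ge M,\qquad \varepsilon\gamma T\le\frac1{256},\qquad \gamma\le\frac{\varepsilon^2}{256}.\tag{3}$$
The function $b$ is nondecreasing and $112\gamma$-Lipschitz, and $b(s_{1,m})<1$. If $b(s_{t,m})\ge2$, the state does not increase. Otherwise it increases by at most $2$. Hence $b(s_{t,m})\le3$ for all $t$. Because $\mu\le1$ and $3/56<1/16$, it follows that
$$\beta(s_{t,m})\le\tfrac14,\qquad |s_{t+1,m}-s_{t,m}|\le5.\tag{4}$$

Drop the indices. Let $D'=D_{t+1}$ and $\bar D=(D+D')/2$, and let $\Delta$ denote a one-step increment. We have the identity
$$\Delta V=r-b+(1+\beta\bar D)\,q\,\Delta D+D'\Delta q+\tfrac12D'^2\Delta(q\beta).$$
By (2), $q\,\Delta D\le-a+\varepsilon/2$. The functions $q$ and $q\beta$ are nondecreasing, and $\Delta s\le r\le2$. Also, $q'$ is $\gamma$-Lipschitz and $(q\beta)'\le\frac32\beta^2+\gamma/\varepsilon$ almost everywhere. Therefore
$$\Delta q\le\beta r+2\gamma,\qquad \Delta(q\beta)\le6\beta^2+24\gamma^2+2\gamma/\varepsilon.$$
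Substituting and using $1+\beta\bar D\le2$ gives
$$\Delta V\le-(1+\beta D')\rho+\tfrac12\beta a\,\Delta D+\varepsilon-b+48\beta^2+\big(8\gamma+192\gamma^2+16\gamma/\varepsilon\big).$$
By (2)–(4), the second term is at most $3\varepsilon/4$ and the last bracket is at most $\varepsilon/4$. Thus
$$e_t+\Delta V\le\big(4\beta|\rho|-\tfrac\mu2\rho^2\big)+48\beta^2-b+2\varepsilon.$$
The bracket is at most $8\min(\beta,\beta^2/\mu)$, and $\beta^2\le\min(\beta,\beta^2/\mu)$. The leak $b$ covers both terms. ∎

### A.2 Proof for Lemma 2

Give each branch $j\ne m$ the features $(v_{t,j},0)$. It stays at $(1,0)$ and outputs $v_{t,j}$.

Suppose branch $m$ is at $(1,\phi_t)$, where $\phi_1=0$. For a number $|f_t|\le1/16$, give it
$$x_{t,m}=(v_{t,m}-\tau_t\phi_t,\ \tau_t),\qquad \tau_t=f_t/G_t.$$
Since $|\tau_t|\le1/4$, the first feature lies in $[0,3/4]$, so $\|x_{t,m}\|_1\le1$. The output is $v_{t,m}$. The first parameter is pushed upward and clipped back to $1$, and
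$$\phi_{t+1}=\operatorname{clip}_{[-1,1]}(\phi_t+\lambda_{t,m}f_t).$$
By induction, the controller sees exactly $v$ for every choice of $(f_t)$.

The model $u=(1,u_2)$ outputs $v_{t,m}+h_t/G_t$, where $h_t=f_t(u_2-\phi_t)$. Taylor's theorem at $z_t$ gives
$$e_t(m,u)\ge Y_{t,m}+h_t-16Lh_t^2.\tag{5}$$

(i) Take $f_t=-\operatorname{sgn}(\phi_t)/32$, with $\operatorname{sgn}(0)=1$. Then $h_t=|\phi_t|/32$, so $h_t-16Lh_t^2\ge|\phi_t|/64$. Whether or not clipping occurs,
$$|\phi_t|+|\phi_{t+1}|\ge\min(\lambda_{t,m}/32,\,1).$$
Sum over $t<T$ and apply (5).

(ii) Define
$$\psi_t=\Big(1-2\sum_{i<t}\lambda_{i,m}w_i\Big)^{1/2}\in[\tfrac12,\tfrac32],\qquad f_t=\frac{2w_t}{\psi_t+\psi_{t+1}}.$$
Then $|f_t|\le1/16$ and $\lambda_{t,m}f_t=\psi_t-\psi_{t+1}$. Hence $\phi_t=1-\psi_t$, with no clipping, and
$$h_t=\frac{2\psi_t}{\psi_t+\psi_{t+1}}\,w_t.$$
The fraction lies in $[0,2]$. It is at least $1$ when $w_t\ge0$ and at most $1$ when $w_t\le0$. So $h_t\ge w_t$ and $|h_t|\le2|w_t|$, and (5) gives the claim. ∎

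### A.3 Proof for Proposition 1

Let $\lambda=(MT)^{-1/2}$. Run Hedge to obtain $\tilde p_t$, and put $p_{t,m}=(1-M\lambda)\tilde p_{t,m}+\lambda$. Draw a modality $m$ from $p_t$, give it all the weight, and set $\eta_t=\lambda/p_{t,m}$. Feed Hedge the costs
$$c_{t,j}=\ell_t(z_{t,j})-\lambda/p_{t,j},\qquad j=1,\dots,M.$$
Within a round these costs differ by at most $3$. On every such sequence, tuned Hedge has regret at most $3\sqrt{(T/2)\ln M}$ [7, Theorem 2.2].

The conditional expected loss in round $t$ is
$$\langle p_t,c_t\rangle+M\lambda\le\langle\tilde p_t,c_t\rangle+4M\lambda.$$
For any fixed $m$ and $u$, inequality (2) and convexity give
$$\mathbb E[D_{t+1}-D_t\mid\text{past}]\le-\lambda\big(\ell_t(z_{t,m})-\ell_t(\langle u,x_{t,m}\rangle)\big)+\frac{\lambda^2}{2p_{t,m}}.$$
Hence $\mathbb E\sum_tc_{t,m}\le\sum_t\ell_t(\langle u,x_{t,m}\rangle)+4/\lambda$. The best pair $(m,u)$ depends only on the stream, so
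$$\mathbb ER_T\le4M\lambda T+4/\lambda+3\sqrt{(T/2)\ln M}\le11\sqrt{MT}.\qquad∎$$

### A.4 Proof for Theorem 1

By (3), $q(s_{1,m})\le\varepsilon T$, so $V(1)\le7\varepsilon T$. Also $V(T+1)\ge s_{T+1,m}$. Summing Lemma 1 gives
$$\sum_te_t(m,u)\le9\varepsilon T-s_{T+1,m}.\tag{6}$$
It remains to bound the states from below. Define
$$\Psi(s)=\int_s^\infty\frac{dy}{q(y)},\qquad \Phi_t=\sum_m\Psi(s_{t,m}).$$
The function $\Psi$ is positive and decreasing, and $\Psi(s)\ge-\varepsilon s$. For $y\ge s>0$ we have $\gamma y^2/2\le q(y)\le q(s)y^2/s^2$, which gives
$$\frac s{q(s)}\le\Psi(s)\le\frac2{\gamma s}.$$
Consequently $\Phi_1\le512\,\varepsilon^2T$. Moreover, $\beta/q\le\gamma\Psi$ and $\Psi''=\beta/q^2\le\varepsilon\gamma\Psi$ everywhere.

Apply Taylor's theorem to each term of $\Phi$. The feedback cancels because $\sum_m\lambda_{t,m}r_{t,m}=0$. With (4) and the monotonicity of $\Psi$,
$$\Phi_{t+1}-\Phi_t\le\sum_m\lambda_{t,m}b(s_{t,m})+\tfrac{25}2\varepsilon\gamma(\Phi_t+\Phi_{t+1}).$$
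By (3), $\frac{25}2\varepsilon\gamma\le1/(20T)$. For the sum there are two cases.

- If $\varepsilon^3=M/T$, then $\gamma=1/(256T)$, and the sum is at most $56\gamma\Phi_t\le\Phi_t/(4T)$.
- Otherwise $\mu\varepsilon^5=(M/T)^2$. Since $\beta^2/q\le2\gamma$, the sum is at most $112M\gamma/\mu\le\varepsilon^2$.

In both cases, $\Phi^*=\max_{t\le T+1}\Phi_t$ satisfies $\Phi^*\le513\,\varepsilon^2T+0.35\,\Phi^*$. Thus $\Phi^*\le790\,\varepsilon^2T$ and $s_{T+1,m}\ge-790\,\varepsilon T$. Insert this in (6). ∎

### A.5 Proof for Theorem 2

Let $R$ be the controller's worst-case regret on the test problem. Fix $\sigma\in(0,1/16]$ and an integer $1\le J\le T/2$, to be chosen at the end.

**Step 1: The visible outputs.** Let $n=\lfloor M/2\rfloor$. Choose disjoint sets $A_+,A_-$ of $n$ modalities, and one *anchor* in each. Let $p^\pm$ be the average of the uniform distribution on $A_\pm$ and the point mass at its anchor. Put $p=p^++p^-$. Then $p_m\ge1/(2n)$ on $A_+\cup A_-$, and $p_m\ge1/2$ at the anchors.

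Let $P(\alpha)$ be the $\ell_1$ distance from $\alpha$ to the segment $[p^-,p^+]$. Choose a subgradient $\pi(\alpha)$ of this convex function, so that $\|\pi(\alpha)\|_\infty\le1$. Write
$$P_t=P(\alpha_t),\qquad \chi=\mathbf 1_{A_+}-\mathbf 1_{A_-},\qquad \chi_t=\langle\chi,\alpha_t\rangle.$$

Divide the first $2BJ$ rounds into $J$ epochs of length $2B$, where $B=\lfloor T/(2J)\rfloor\ge T/(4J)$. Call an epoch *cold* if the sum of $\min(\eta_t,\sigma)$ over its first half is at most $n/\sigma$. Let $F$ be the set of first-half rounds of cold epochs.

Give each epoch an independent fair sign. Let $\omega_t$ equal that sign in the second half of a cold epoch, and zero in all other rounds. With $\kappa=2^{-21}$, set
$$v_t=\tfrac38\mathbf 1+\sigma\big(\kappa\omega_t\chi-\pi(\alpha_t)\big)\in[\tfrac14,\tfrac12]^M.$$
This recursion is well defined by Axiom 3. Each realization of the signs gives a fixed array to which Lemma 2 applies. Put
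$$X=\sum_t\omega_t,\qquad Z=\sum_t\omega_t\chi_t,\qquad G=-\ell'(3/8)\in[\tfrac14,1].$$
We have $|G_t-G|\le2L\sigma$ and $|v_{t,m}-z_t|\le4\sigma$. Convexity gives $\langle\pi(\alpha_t),\alpha_t-p^\pm\rangle\ge P_t$. Therefore
$$\sum_mp^\pm_m\sum_tY_{t,m}\ge G\sigma\sum_tP_t+G\kappa\sigma(\pm X-Z)-24L\sigma^2T.\tag{7}$$

**Step 2: The invisible drift.** For $t\in F$ and $m\in A_+\cup A_-$, define the relative change of rate
$$d_{t,m}=1-\frac{\min(\lambda_{t,m},\lambda_{t+B,m})}{\max(\lambda_{t,m},\lambda_{t+B,m})},\qquad\text{with }0/0=0.$$
Call $(t,m)$ *usable* if $\eta_t\le\sigma$ and $\alpha_{t,m}\le2p_m$.

Fix $m$ and let $\sigma_m=\sigma/(8np_m)\le\sigma/4$. For each usable $(t,m)$, set $w=\sigma_m$ in whichever of the rounds $t,t+B$ has the smaller rate, breaking ties arbitrarily. Set $w=-\sigma_m(1-d_{t,m})$ in the other round. Elsewhere set $w=0$.

Each pair adds $\sigma_md_{t,m}$ to $\sum w$. Its two contributions to $\sum\lambda w$ cancel, and each has size at most $\sigma_m\lambda_{t,m}\le\sigma\eta_t/(4n)$. At any time, only pairs from one cold epoch are incomplete. All partial sums therefore have size at most $1/4$, and Lemma 2(ii) applies.

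Both parts of Lemma 2 bound $R$ from below. Their average gives
$$R\ge\sum_tY_{t,m}+2^{-13}\sum_{t<T}\min(\lambda_{t,m},1)+\frac{\sigma_m}2\sum_{t:\,(t,m)\text{ usable}}d_{t,m}-2L\sigma^2T.$$
Define $Q=Q_1+Q_2+Q_3$, where
$$Q_1=\sigma\sum_tP_t,\qquad Q_2=\sum_mp_m\sum_{t<T}\min(\lambda_{t,m},1),\qquad Q_3=\frac\sigma n\sum_{(t,m)\text{ usable}}d_{t,m}.$$
Average the bound on $R$ over $m$ with weights $\frac34p^\pm+\frac14p^\mp$, taking the upper signs when $X\ge0$. By (7), every realization satisfies
$$R+26L\sigma^2T\ge2^{-15}Q+G\kappa\sigma\big(|X|/2-Z\big).\tag{8}$$

**Step 3: $Q$ bounds the learning rates.** If $P_t\ge1/4$, then $\min(\eta_t,\sigma)\le4\sigma P_t$. Otherwise the two anchors hold total weight at least $1/4$, and
$$\sum_mp_m\min(\lambda_{t,m},1)\ge\tfrac12\min(\eta_t/4,1)\ge\tfrac18\min(\eta_t,\sigma).$$
Hence
$$\sum_{t<T}\min(\eta_t,\sigma)\le4Q_1+8Q_2.\tag{9}$$

**Step 4: $Q$ bounds the controller's reaction.** Let $\zeta_tp^++(1-\zeta_t)p^-$ be a point of the segment nearest to $\alpha_t$. Then $|\chi_t-(2\zeta_t-1)|\le P_t$.

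Fix a perfect matching between $A_+$ and $A_-$. For a matched pair $(i,j)$, put
$$U=\alpha_{t,i}/p_i,\qquad U'=\alpha_{t,j}/p_j,\qquad \zeta_t^{ij}=\frac U{U+U'},$$
with $\zeta_t^{ij}=1/2$ if $U=U'=0$. Since $|\zeta_t^{ij}-U|\le|1-U-U'|$,
$$|\zeta_t^{ij}-\zeta_t|\le2|U-\zeta_t|+2|U'-(1-\zeta_t)|.$$
Because $p_m\ge1/(2n)$, the right side averages to at most $4P_t$ over the $n$ pairs.

Next, for $t\in F$,
$$|\zeta^{ij}_{t+B}-\zeta^{ij}_t|\le d_{t,i}+d_{t,j}.$$
If one of the four rates is zero, the right side is at least $1$. Otherwise $\zeta^{ij}=(\lambda_i/p_i)/(\lambda_i/p_i+\lambda_j/p_j)$, and multiplying either rate by $1-d$ changes this fraction by at most $d$. Combining these estimates,
$$|\chi_{t+B}-\chi_t|\le\frac2n\sum_md_{t,m}+9(P_t+P_{t+B}).$$
At most $2nP_t$ members of $A_+\cup A_-$ have $\alpha_{t,m}>2p_m$. So when $\eta_t\le\sigma$, the unusable terms contribute at most $4P_t$ to the right side. When $\eta_t>\sigma$, use $|\chi_{t+B}-\chi_t|\le2$ instead. With (9),
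$$\sigma\sum_{t\in F}|\chi_{t+B}-\chi_t|\le2Q_3+13Q_1+2(4Q_1+8Q_2)\le21Q.$$
An epoch's sign is independent of its first half, and hence of whether it is cold. Thus $\mathbb E\sum_{t\in F}\omega_{t+B}\chi_t=0$, which gives $\sigma\,\mathbb EZ\le21\,\mathbb EQ$. Since $21\kappa\le2^{-16}$, inequality (8) yields
$$R+26L\sigma^2T\ge2^{-16}\,\mathbb EQ+2^{-24}\sigma\,\mathbb E|X|.\tag{10}$$

**Step 5: One term is large.** Suppose the expected number of cold epochs is below $J/2$. Each other epoch contributes more than $n/\sigma$ to the left side of (9), so $\mathbb EQ\ge nJ/(16\sigma)$.

Otherwise, $\mathbb EX^2\ge B^2J/2$. The variable $X$ is a sum of $J$ conditionally symmetric increments bounded by $B$, so $\mathbb EX^4\le3B^4J^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{B\sqrt J}5\ge\frac T{20\sqrt J}.$$
In either case, the right side of (10) is at least an absolute constant times $\min\{nJ/\sigma,\ \sigma T/\sqrt J\}$.

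Take $J=\lceil(\sigma^2T/n)^{2/3}\rceil$, which is at most $T/2$. Separating the cases $\sigma^2T\ge n$ and $\sigma^2T<n$, we obtain an absolute $c_1>0$ with
$$R\ge c_1\min\big\{(\sigma MT^2)^{1/3},\ \sigma T\big\}-26L\sigma^2T.$$
Let $\sigma_0=\min\{1,(M/(L^3T))^{1/5}\}$, with $\sigma_0=1$ if $L=0$. Then
$$(\sigma_0M/T)^{1/3}=\varepsilon_L,\qquad \sigma_0\ge\varepsilon_L,\qquad L\sigma_0^2\le\varepsilon_L.$$
Choosing $\sigma=c_2\sigma_0$ with $c_2=\min(1/16,\,c_1/52)$ gives $R\ge\frac12c_1c_2\,\varepsilon_LT$. ∎

### A.6 Proof for Theorem 3

(i) The weights sum to one because $\sum_m\alpha_{t,m}r_{t,m}=0$. Fix $m$ and drop its index. We have
$$\alpha_{t+1}\ge(1-3k)\alpha_t+27k\eta/M,$$
so $\alpha_t\ge9\eta/M$ by induction. Let $\nu_t=k/\lambda_t\le1/9$. Then $\alpha_{t+1}/\alpha_t=1+\xi_t$, where
$$\xi_t=k\big[-r_t+27\nu_t-27\eta(1-kr_t)\big]\in[-3k,5k].$$
Define $D_t$, $a_t$ and $\rho_t$ with $u_t$ in place of $u$, and put
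$$W_t=\frac1k\ln\frac1{\alpha_t}+\frac{D_t}{\lambda_t}.$$
Since $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/2$, the first term increases by at most $r_t-27\nu_t+54\eta+25k$.

Moving the comparator adds at most $3k$ to the first bound in (2). Also $1/\lambda_{t+1}\le(1+6k)/\lambda_t$ and $D_{t+1}\le4$. So the second term increases by at most $-a_t+\eta/2+3\nu_t+24\nu_t$.

As $25k\le\eta/2$, we obtain $W_{t+1}-W_t\le-e_t(m,u_t)+55\eta$. Finally,
$$0\le W_t\le\frac M{\eta^2}\Big(\ln\frac M{9\eta}+\frac49\Big)\le\frac M{\eta^2}\ln\frac M\eta.$$
Summing over $I$ proves the claim.

(ii) Use the constant outputs $v_{t,1}=1/2$ and $v_{t,m}=1/2-2^{-11}$ for $m\ge2$. Write $o_t=1-\alpha_{t,1}$. Then $Y_{t,1}\ge2^{-14}o_t$, and $Y_{t,m}\ge-2^{-10}$ for all $m$.

Put $\delta=2^{16}\epsilon\le1/2$ and $N=\lfloor(M-1)/(2\delta^2)\rfloor$. Let $T$ be a multiple of $N$ so large that $\epsilon+\Gamma\le\epsilon T$. Lemma 2(i), applied to modality 1 over $T+1$ rounds, gives
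$$\sum_{t\le T}\big(o_t+\min(\lambda_{t,1},1)\big)\le2^{15}\epsilon T.$$
Call a round *quiet* if its summand is at most $\delta$. At least half of the rounds are quiet, and in each of them
$$\sum_{m\ge2}\lambda_{t,m}=\frac{\lambda_{t,1}\,o_t}{1-o_t}\le2\delta^2.$$
Some interval $I$ of length $N$ contains at least $N/2$ quiet rounds. Over those rounds, some modality $m\ge2$ has total rate at most $1$. Apply Lemma 2(ii) to it, with $w_t=2^{-7}$ on the quiet rounds of $I$ and $w_t=0$ elsewhere. Then
$$\sum_{t\in I}e_t(m,u)\ge2^{-8}\cdot\frac N2-2^{-10}N=2^{-10}N.$$
Hence $\Gamma\ge(2^{-10}-\epsilon)N\ge cM/\epsilon^2$. ∎

## Appendix B. Limitation

The results concern linear branches on given features, trained by update (1). They do not cover deep encoders or the AdamW optimizer used in the experiments of [1]. The constants have not been optimized, and Theorem 3 leaves a logarithmic gap.

The lower bounds are worst-case over domains and initial parameters. A particular domain, such as a Euclidean ball, might admit a better rate. So might a controller that reads the features.

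Some restriction on the branches is necessary. If all parameters are unconstrained, fixed uniform weights give an ordinary linear model, and gradient descent has regret $O(\sqrt{MT})$ against bounded single-modality models.
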